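\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\mcI}{\mathcal{I}}
\newcommand{\mcX}{\mathcal{X}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Thresholds for Partial Optimality of Dual Decomposition\\
in Random Ising Grids with Weak Unary Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For binary pairwise Markov random fields, the linear programming (LP) relaxation of
maximum a posteriori (MAP) inference certifies the optimal label of every node outside
its fractional part. The same labels can be obtained by dual decomposition (DD) over
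trees. The value of this guarantee depends on the size of the fractional part. We
determine this size for large $d$-dimensional Ising grids with $N$ nodes, couplings
$\pm1$ that are independently repulsive with probability $p\le 1/2$, and independent
centred Gaussian unary potentials of small standard deviation $\sigma$. For $d\ge3$,
partial optimality breaks down when the number of repulsive edges is of order
$\sigma\sqrt N$. Up to an expected error $O(\sigma^{1/3})$, the proportion of
fractional nodes is one if the sum of the unary potentials is smaller in absolute value
than twice the expected number of repulsive edges, and zero otherwise. With unit
couplings and such unary potentials, no graph breaks down at a smaller order. For $d=2$
a linear number of repulsive edges is needed, and the threshold is
$p=\exp(-\Theta(\sigma^{-4/3}))$.
\end{abstract}

\section{Introduction}

Markov random fields (MRFs) on grids are a standard model for images and volumes.
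Computing their most probable assignment, known as maximum a posteriori (MAP)
inference, is NP-hard already for two labels and a planar graph \cite{Barahona}. Two
closely related tools for this task are the linear programming (LP) relaxation and dual
decomposition (DD) over trees \cite{Komodakis}. For binary pairwise MRFs the relaxation
coincides with roof duality, also called QPBO. It is exact if all edges are attractive
(submodular). If some edges are repulsive, its solution splits the nodes into an
integral and a fractional part, and the integral part extends to a MAP assignment
\cite{HHS}. Kolmogorov and Wainwright \cite{KW} and Bauer, Nakajima, G\"ornitz and
M\"uller \cite{Bauer} studied how such a partial assignment can be read from the tree
subproblems.

This property helps only if the fractional part is small. Bauer et al.\ name this as
the condition under which DD can be expected to return good assignments, and they
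illustrate their findings on a random Ising grid. In experiments the fractional part
ranges from almost nothing to almost everything \cite{Rother}. One might expect a grid
with a tiny proportion of repulsive edges to have a tiny fractional part. We show that,
for weak Gaussian unary potentials, this is true in the plane and false in every higher
dimension.

Let the MRF have $N$ nodes and independent centred Gaussian unary potentials of
standard deviation $\sigma$. On grids, let each coupling be $-1$ with probability
$p\le1/2$ and $+1$ otherwise, let $\sigma$ be small, and let $N$ be large. Our main
results are the following:
\begin{itemize}
\item on any graph, repulsive edges of total weight $o(\sigma\sqrt N)$ leave only
$o(N)$ nodes fractional in expectation;
\item on grids of dimension $d\ge3$ this order is attained. If $K$ is the expected
number of repulsive edges, the expected proportion of fractional nodes is
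$\Prob(|Z|<2K/(\sigma\sqrt N))+O(\sigma^{1/3})$, where $Z$ is standard normal;
\item on the planar grid the fractional part stays small up to a positive density of
repulsive edges, and the threshold density is $\exp(-\Theta(\sigma^{-4/3}))$.
\end{itemize}
The lower bounds on the fractional part also limit DD, for every decomposition into
trees and every dual optimum.

The mechanism is as follows. For $d\ge3$, an attractive model with weak unary
potentials has two almost opposite assignments whose energies differ by only
$O(\sigma\sqrt N)$. Both violate nearly all repulsive edges, whereas their average
satisfies nearly all of them in the relaxation. Once there are enough repulsive edges,
the relaxation prefers the average. In the plane the unary potentials break the grid
into domains of bounded typical size, and no such global pair exists.

\section{Notation and Background}

\subsection{MAP Inference and its LP Relaxation}

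Up to a constant, a binary pairwise MRF on a graph $G=(V,\mcE)$ with $N=|V|$ has the
energy
\begin{equation}
E(x)=-\sum_{uv\in\mcE}J_{uv}x_ux_v-\sum_{v\in V}h_vx_v,\qquad x\in\{-1,1\}^V .
\end{equation}
We write $B=\{uv:J_{uv}<0\}$ for the set of \emph{repulsive} edges. In the LP
relaxation over the local consistency polytope, a node marginal is described by its
mean $m_v\in[-1,1]$. Given the means, the best marginal for the edge $uv$ costs
$|J_{uv}|\,(|m_u-\operatorname{sgn}(J_{uv})m_v|-1)$. The relaxation is therefore
equivalent to minimising
\begin{equation}\label{E_LP}
\Phi(m)=\sum_{uv\in\mcE}|J_{uv}|\,\bigl|m_u-\operatorname{sgn}(J_{uv})\,m_v\bigr|
-h\cdot m,\qquad m\in[-1,1]^V .
\end{equation}
The function $\Phi$ is linear on each cell cut from the cube by the hyperplanes
$m_u=\pm m_v$ and $m_v=0$. The vertices of these cells lie in $\mcX=\{-1,0,1\}^V$. If
$h$ has a density, the values of $\Phi$ on $\mcX$ are almost surely distinct, so $\Phi$
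has a unique minimiser $m^*\in\mcX$. Its \emph{integral} and \emph{fractional} parts
are
\[
\mcI=\{v:m^*_v\ne0\},\qquad \mcF=\{v:m^*_v=0\},
\]
and we put $\varphi=|\mcF|/N$. Every MAP assignment agrees with $m^*$ on $\mcI$, and
$m^*$ can be found by one maximum flow computation \cite{HHS,BorosHammer}.

\subsection{The Unambiguous Part in Dual Decomposition}

Write $E=\sum_jE_j$, where $E_j$ is an energy on a subtree $T_j$ of $G$ whose couplings
are non-negative multiples of those of $E$, and the trees cover $G$. DD solves
\begin{equation}\label{E_DD}
\max_{\lambda}\ \sum_j\min_{x}\bigl(E_j(x)+\lambda^j\cdot x\bigr)
\quad\text{subject to}\quad\sum_{j:\,v\in T_j}\lambda^j_v=0\quad\text{for all }v\in V.
\end{equation}
Following \cite{Bauer}, the \emph{unambiguous part} $\mcA$ of a dual optimum is the set
of nodes that receive the same label in all minimisers of all trees containing them.
The next lemma is a consequence of LP duality.

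\begin{lemma}\label{L_DD}
Suppose that $m^*$ is unique. Then $\mcA\subseteq\mcI$ for every dual optimum, and
$\mcA=\mcI$ for at least one.
\end{lemma}

Thus $\varphi$ is the proportion of nodes that DD leaves ambiguous at its best dual
optimum. Theorem~3 of \cite{Bauer} asserts equality for every dual optimum, but some
restriction is needed. Decompose the path $1,2,3$ with $J=1$ and $h=(1,0,0)$ into its
two edges. Then $\mcI=V$ and $\lambda=0$ is optimal, yet the second edge is minimised
by both $(1,1)$ and $(-1,-1)$. We use only Lemma~\ref{L_DD}.

\subsection{Random Ising Grids}

The \emph{random Ising grid} with parameters $(d,n,\sigma,p)$ has the node set
$V=\{1,\dots,n\}^d$ and nearest neighbour edges, with no boundary condition. Each
coupling is $-1$ with probability $p$ and $+1$ otherwise. Each $h_v$ is Gaussian with
mean $0$ and variance $\sigma^2$. All these variables are independent. We write
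\[
N=n^d,\qquad K=p\,|\mcE|,\qquad s=\sum_{v\in V}h_v .
\]
So $K$ is the expected number of repulsive edges, and $s$ is Gaussian with standard
deviation $\sigma\sqrt N$.

\section{The Size of the Fractional Part}

Subsection~\ref{s_1} gives a simple bound for all graphs. Subsection~\ref{s_2} contains
the main result, and Subsection~\ref{s_3} treats the plane. All proofs are in the
supplementary material.

\subsection{Case 1: Arbitrary Graphs}\label{s_1}

\begin{theorem}\label{T_1}
Let the graph and the couplings be arbitrary, and let $W=\sum_{uv\in B}|J_{uv}|$. If
the $h_v$ are independent Gaussian variables with arbitrary means and variance
$\sigma^2>0$, then
\[
\E\varphi\le\Bigl(\frac{8W}{\sigma\sqrt N}\Bigr)^{1/2}.
\]
\end{theorem}

This bound uses neither the degrees nor the geometry of the graph, so it may look far
too pessimistic for a grid. For $d\ge3$ it identifies the correct scale.

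\subsection{Case 2: Grids in Three or More Dimensions}\label{s_2}

The three constant vectors have the values $\Phi(0)=0$ and $\Phi(\pm\one)=2|B|\mp s$.
On a large grid none of them is optimal, because every node with $|h_v|>2d$ takes the
sign of $h_v$. Nevertheless, comparing them predicts the outcome at almost all nodes.

\begin{theorem}\label{T_2}
For every $d\ge3$ there are $\sigma_0,C>0$ with the following property. For
$0<\sigma\le\sigma_0$ there is $n_0=n_0(d,\sigma)$ such that, for all $n\ge n_0$ and
all $p\in[0,1/2]$, the random Ising grid satisfies
\[
\E\,\bigl|\varphi-\one\{|s|<2K\}\bigr|\le C\sigma^{1/3}.
\]
In particular, with $Z$ standard normal,
\begin{equation}\label{E_law}
\Bigl|\,\E\varphi-\Prob\Bigl(|Z|<\frac{2K}{\sigma\sqrt N}\Bigr)\Bigr|\le C\sigma^{1/3}.
\end{equation}
\end{theorem}

The estimate is uniform in $p$, so $p$ may depend on $n$. Fix a small $\sigma$ and let
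$n\to\infty$. If $K/\sqrt N\to0$, then $\E\varphi\to0$ by Theorem~\ref{T_1}. If
$K/\sqrt N\to\infty$, then $\liminf\E\varphi\ge1-C\sigma^{1/3}$. The latter case
includes every fixed $p\in(0,1/2]$, although the relaxation is exact at $p=0$. Between
the two regimes a typical instance is either almost completely labelled or almost
completely unlabelled, and the single number $s$ decides which.

For fixed $\sigma$ some error term is unavoidable, since the nodes with $|h_v|>2d$ have
positive density. We have not optimised the exponent $1/3$.

\subsection{Case 3: Planar Grids}\label{s_3}

\begin{theorem}\label{T_3}
Consider the random Ising grid with $d=2$.
\begin{itemize}
\item[(a)] There are $c,C,\sigma_0>0$ such that $\E\varphi\ge1-C\sigma^{1/3}$ whenever
$0<\sigma\le\sigma_0$, $\exp(-c\sigma^{-4/3})\le p\le1/2$ and $n\ge n_0(\sigma)$.
\item[(b)] For every $\delta\in(0,1)$ there is $C_\delta$ such that
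$\E\varphi\le\delta$ whenever $0<\sigma<1$, $p\le\exp(-C_\delta\sigma^{-4/3})$ and
$n\ge n_0(\sigma,\delta)$.
\item[(c)] For every $\sigma>0$ there are $p_0,C_\sigma>0$ such that the following
holds for $p\le p_0$ and $n\ge2$ with probability at least $1-1/N$. Every connected
component of $\mcF$ has $\ell_\infty$-diameter at most $C_\sigma\log N$ or lies within
distance $C_\sigma\log N$ of the border. On this event a MAP assignment can be computed
with $N^{O_\sigma(1)}$ arithmetic operations.
\end{itemize}
\end{theorem}

Parts (a) and (b) locate the threshold up to the constant in the exponent. Part (c)
turns partial optimality into exact inference. The density $p_0$ is not quantified, and
we do not claim (c) for the whole range of (b).

\section{Related Work}

Persistency of roof duality is due to Hammer, Hansen and Simeone \cite{HHS}. Splitting
a half-integral solution into two integral ones, as we do below, is the standard
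doubling behind that theory \cite{BorosHammer,Kolmogorov}. The works \cite{KW,Bauer}
transfer persistency to tree subproblems but do not bound the number of labelled nodes.
Rother et al.\ \cite{Rother} study that number experimentally. Theoretical explanations
of large integral parts rest on stability of the instance \cite{Lang} or on the way the
model was trained \cite{Meshi}. For the stable set relaxation, Pulleyblank
\cite{Pulleyblank} showed that almost all graphs have an empty integral part. We are
not aware of an earlier result that locates the threshold for random Ising grids or
shows its dependence on the dimension.

For $p=0$ our model is the random field Ising model at zero temperature. Imry and Ma
\cite{ImryMa} predicted that weak fields destroy its long range order for $d=2$ and
preserve it for $d\ge3$. These predictions were proved in \cite{AW} and \cite{Imbrie,BK},
respectively. We use several results from this literature. Lemma~\ref{L_order} adapts
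the field flipping argument of Ding and Zhuang \cite{DZ}, which builds on \cite{FFS},
to a free boundary and unequal weights. The exponent $4/3$ comes from the correlation
length found by Ding and Wirth \cite{DW}, whose lattice animal bound goes back to
Leighton and Shor \cite{LS} and to Talagrand. Parts (b) and (c) of Theorem~\ref{T_3}
follow from \cite{DW} and \cite{DX,AHP} by standard comparison and percolation
arguments. Theorem~\ref{T_1} is in the spirit of the isolation lemmas of smoothed
analysis \cite{BV}.

The new work lies in Theorem~\ref{T_2} and Theorem~\ref{T_3}(a). Long range order alone
does not make the relaxation fractional, as the case $p=0$ shows. The main difficulty
is that the relaxation sees where the repulsive edges are. It could try to surround
each of them by a small fractional region and stay integral elsewhere.
Lemma~\ref{L_lower} rules this out with an error that is small compared with
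$K+\sigma\sqrt N$, even when this quantity is far below $N$.

\section{Numerical Illustration}

We report no simulations. The rule of Theorem~\ref{T_2} can be checked by hand on a
cycle of four nodes with unit weights, one repulsive edge and $h_v=s/4$. Every non-zero
$m\in\mcX$ pays at least $2$ on the edges and gains at most $|s|$ from the nodes. The
solution is therefore entirely fractional if $|s|<2$ and entirely integral if $|s|>2$.

To indicate the scale on a large grid, take $d=3$, $n=100$ and $\sigma=0.1$. There are
$2{,}970{,}000$ edges, and the main term of \eqref{E_law} takes the following values.
\begin{center}
\begin{tabular}{l|ccccc}
$K$ & 10 & 25 & 50 & 100 & 150\\ \hline
$\Prob(|Z|<2K/(\sigma\sqrt N))$ & 0.16 & 0.38 & 0.68 & 0.95 & 0.997
\end{tabular}
\end{center}
The table only evaluates the formula. Our constants are not explicit, so the theorem
does not certify its accuracy for these particular parameters.

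\section{Conclusion}

We studied how many nodes the LP relaxation and DD label on large random Ising grids
with couplings $\pm1$ and weak Gaussian unary potentials. We have proved:
\begin{itemize}
\item for $d\ge3$ the integral part collapses when the number of repulsive edges passes
the order $\sigma\sqrt N$, according to the law \eqref{E_law};
\item with unit couplings, no graph collapses at a smaller order;
\item for $d=2$ the collapse requires $N\exp(-\Theta(\sigma^{-4/3}))$ repulsive edges.
\end{itemize}
In this model, a proportion of repulsive edges that is harmless for an image can leave
a large volume almost unlabelled. By Lemma~\ref{L_DD}, choosing other trees or another
exact solver for \eqref{E_DD} does not help.

Our results concern the standard relaxation only. It remains open whether relaxations
with larger clusters of bounded size also collapse for every fixed $p>0$ when $d\ge3$,
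and whether the collapse occurs throughout the ordered phase of the random field Ising
model.

\newpage
\appendix
\section*{Supplementary Material}

We use the Gaussian concentration and Poincar\'e inequalities \cite{BLM} and three
further published results. For a finite set $A\subset\Z^d$, let $\partial A$ be the set
of edges of $\Z^d$ with exactly one end in $A$.

\begin{fact}[\cite{FFS}; {\cite[pp.~116--118]{Bovier}}; in this form
{\cite[Eq.~(17) and the discussion after it]{DZ}}]\label{F_1}
For $d\ge3$ there is $c>0$ such that the following holds for $0<\tau\le c$. Let
$(\Delta_A)$ be random variables indexed by the finite subsets of $\Z^d$, with
$\Delta_\emptyset=0$ and
\[
\Prob(|\Delta_A-\Delta_{A'}|\ge t)\le
2\exp\Bigl(-\frac{t^2}{8\tau^2|A\triangle A'|}\Bigr)\qquad(t>0,\ A\ne A').
\]
Fix $u\in\Z^d$. With probability at least $1-e^{-c/\tau^2}$, we have
$|\Delta_A|<|\partial A|$ for all finite $A\ni u$ such that $A$ and $\Z^d\setminus A$
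are connected.
\end{fact}

\begin{fact}[{\cite[Proposition~2.2 and Eq.~(11)]{DW}}]\label{F_2}
There is $C_1>0$ such that, for independent standard normal $(Z_v)_{v\in\Z^2}$, $L>1$
and $t>0$,
\[
\Prob\Bigl(\max_A\frac{|\sum_{v\in A}Z_v|}{|\partial A|}>C_1(\log L)^{3/4}+t\Bigr)
\le2e^{-t^2/2},
\]
where $A$ ranges over the non-empty connected subsets of $[-L,L]^2\cap\Z^2$.
\end{fact}

Different components of a set have disjoint boundaries, so the maximum in
Fact~\ref{F_2} may be taken over all non-empty subsets.

Next, consider the model with $J=1$ on $[-L,L]^2\cap\Z^2$, once with all outside nodes
fixed to $+1$ and once with all of them fixed to $-1$. Let $\rho_L(\sigma)$ be the
probability that the two minimisers differ at the origin.

\begin{fact}[{\cite[Theorem~1.1]{DW}}; \cite{DX}, {\cite[Theorem~1.1]{AHP}}]\label{F_3}
For $\delta\in(0,1)$ there is $C'_\delta$ such that, for every $\sigma\in(0,1)$, some
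$L\le\exp(C'_\delta\sigma^{-4/3})$ has $\rho_L(\sigma)\le\delta$. For every fixed
$\sigma>0$, $\rho_L(\sigma)$ decays exponentially in $L$.
\end{fact}

We compare $\Phi$ with attractive models. For edge weights $w\ge0$ and
$g\in\mathbb R^V$, let
\[
H_w(m;g)=\sum_{uv\in\mcE}w_{uv}|m_u-m_v|-g\cdot m,\qquad
M_w(g)=\min_{m\in[-1,1]^V}H_w(m;g).
\]
We drop the index if $w=|J|$, which on the grid means $w=1$. For $m\in\mcX$, let $m^+$
and $m^-$ be obtained by replacing all zeros by $+1$ and by $-1$, respectively.
Checking each edge and each node gives, for $m\in\mcX$,
\begin{gather}
H_w(m;g)=\tfrac12H_w(m^+;g)+\tfrac12H_w(m^-;g),\qquad
|m_v|=1-\tfrac12(m_v^+-m_v^-),\label{E_split}\\
\Phi(m)=H(m;h)+2\sum_{uv\in B}|J_{uv}|\,m_um_v.\label{E_id}
\end{gather}
By \eqref{E_split}, the minimum $M_w(g)$ is attained in $\{-1,1\}^V$. The function
$M_w$ is even and concave, and $|M_w(g)-M_w(g')|\le\|g-g'\|_1$.

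For non-empty $Q\subseteq V$, let $e_Q=\one_Q/|Q|$, and let $\av{m}_Q=e_Q\cdot m$ be
the average of $m$ over $Q$. We write $\av m=\av m_V$, and $|m|$ denotes the vector of
absolute values. In particular, $\av{|m^*|}=1-\varphi$.

The following lemma is used for both Theorem~\ref{T_1} and Theorem~\ref{T_2}.

\begin{lemma}\label{L_smooth}
Let the $h_v$ be independent Gaussian variables with arbitrary means and variance
$\sigma^2$. Let $\zeta$ be a bounded random variable of mean zero, independent of $h$.
Then
\[
\E M(h)-\E M(h+\zeta e_Q)\le\frac{\E\zeta^2}{2\sigma\sqrt{|Q|}}.
\]
\end{lemma}

\begin{proof}
The sum $t=\sum_{v\in Q}h_v$ has variance $\sigma^2|Q|$ and is independent of
$h'=h-te_Q$. Condition on $h'$ and let $f(r)=M(h'+re_Q)$. This function is concave and
$1$-Lipschitz, so $-f''$ is a non-negative measure of mass at most $2$. The density of
$t$ is at most $(2\pi\sigma^2|Q|)^{-1/2}$. Hence $\psi(r)=\E f(t+r)$ satisfies
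$-\psi''\le1/(\sigma\sqrt{|Q|})$. Now apply Taylor's formula to $\psi(\zeta)$ and use
$\E\zeta=0$.
\end{proof}

\section{Proof of Lemma \ref{L_DD}}

The LP dual of \eqref{E_DD} chooses, for each tree, a probability distribution on its
assignments. The distributions must have common node means $m$, and the objective is
the total expected energy. On a tree, any consistent edge marginals extend to a
distribution. So the best value for given $m$ is $\Phi(m)-\sum|J_{uv}|$, and every
optimal family of distributions has the means $m^*$.

By complementary slackness, these distributions are supported on minimisers of the tree
subproblems, at every dual optimum. A node with $m^*_v=0$ therefore takes both labels
among the minimisers, which gives $\mcA\subseteq\mcI$. By strict complementarity
\cite{GT}, there is an optimal pair for which the supports are exactly the sets of
minimisers. For this pair every node with $m^*_v=\pm1$ is unambiguous. \qed

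\section{Proof of Theorem \ref{T_1}}

By \eqref{E_id}, the functions $\Phi$ and $H(\cdot\,;h)$ differ by at most $2W$ on
$\mcX$. Hence $m=m^*$ satisfies $H(m;h)\le M(h)+4W$. For $r>0$, \eqref{E_split} gives
\begin{align*}
M(h+re_V)+M(h-re_V)&\le H(m^+;h)-r\av{m^+}+H(m^-;h)+r\av{m^-}\\
&=2H(m;h)-2r\varphi\ \le\ 2M(h)+8W-2r\varphi .
\end{align*}
Take expectations, and apply Lemma~\ref{L_smooth} with $Q=V$ and $\zeta$ uniform on
$\{-r,r\}$. We obtain
\[
\E\varphi\le\frac{4W}{r}+\frac{r}{2\sigma\sqrt N}.
\]
The infimum over $r$ is the claimed bound. \qed

\section{Proof of Theorem \ref{T_2}}

In this section $d\ge3$, and $c,C$ denote positive constants that depend only on $d$.
We take $\sigma$ sufficiently small in terms of $d$, and then $n$ sufficiently large in
terms of $d$ and $\sigma$.

Suppose first that $p\ge\sigma^{2d+1}$. Then Lemma~\ref{L_dense} in
Section~\ref{s_dense} gives $\E(1-\varphi)\le C\sigma^{1/3}$. Moreover,
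$\Prob(|s|\ge2K)\le\sigma\sqrt N/(2K)\le\sigma$ for large $n$, and the theorem follows.
From now on we assume
\[
p\le\sigma^{2d+1}.
\]
Let $\omega=\sigma\sqrt N$, and let $g=h-se_V$ be the centred vector of unary
potentials. Then $g$, $s$ and $B$ are independent. We call a non-negative random
variable \emph{negligible} if its expectation is at most $C\sigma(K+\omega)$. For large
$n$ we have $\sqrt K\le\sigma K+1/\sigma\le\sigma(K+\omega)$. So if a variable has
variance at most $K$, its absolute deviation from its mean is negligible.

\subsection*{Step 1: order in the attractive model}

\begin{lemma}\label{L_order}
There is $c>0$ such that the following holds with $\varepsilon=e^{-c/\sigma^2}$. Fix
$w\in[1/9,1]^{\mcE}$ and let $x\in\{-1,1\}^V$ minimise $H_w(\cdot\,;h)$. Then
$\Prob(x_u\ne x_v)\le\varepsilon$ for all $u,v\in V$.
\end{lemma}

\begin{proof}
As in \cite{DZ}, let $h^A$ be $h$ with the signs changed on $A\cap V$, and put
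$\Delta_A=M_w(h)-M_w(h^A)$. Given the coordinates outside $A\triangle A'$, the
difference $\Delta_A-\Delta_{A'}$ is an odd function of the remaining coordinates,
with partial derivatives bounded by $2$. By Gaussian concentration, the hypothesis of
Fact~\ref{F_1} holds with $\tau=\sigma$.

Suppose that $x_u\ne x_v$. Let $U$ be the component of $u$ among the nodes with label
$x_u$. Let $A_2$ be the component of $v$ in $V\setminus U$, and let
$A_1=V\setminus A_2$. Both $A_1$ and $A_2$ are connected. Every edge between them joins
different labels; let $\gamma$ be the number of these edges. Changing the signs of both
$x$ and $h$ on $A_i$ removes the cost of these edges and preserves all other terms.
Thus
\begin{equation}\label{E_flip}
\Delta_{A_i}\ge2\gamma/9\qquad(i=1,2).
\end{equation}

We claim that some $A\in\{A_1,A_2\}$ has a connected complement in $\Z^d$ and satisfies
$|\partial A|\le(4d+3)\gamma$. If one of the two sets avoids the border of the grid,
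take that set; then $|\partial A|=\gamma$. Otherwise both complements are connected,
and we take a set with $|A|\le N/2$. Join each node of $A$ to each node of
$V\setminus A$ by the path that corrects the coordinates in order. An edge lies on at
most $n^{d+1}$ of these paths, so $\gamma n^{d+1}\ge|A|N/2$, that is,
$|A|/n\le2\gamma$. At most $\gamma$ axis-parallel lines of the grid meet both sets, and
at most $d|A|/n$ lie in $A$. Each of these lines gives at most two edges of
$\partial A$ that leave $V$. Hence $|\partial A|\le\gamma+2\gamma+4d\gamma$, as
claimed.

The set $A$ contains $u$ or $v$, and \eqref{E_flip} gives
$\frac92(4d+3)\Delta_A\ge|\partial A|$. Apply Fact~\ref{F_1} to this multiple of
$\Delta$, once at $u$ and once at $v$.
\end{proof}

\subsection*{Step 2: a lower bound for all half-integral points}

\begin{lemma}\label{L_lower}
There is a negligible $X_1$ such that, for all $m\in\mcX$,
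\[
\Phi(m)\ge M(g)+2K\av{|m|}-s\av m-X_1 .
\]
\end{lemma}

\begin{proof}
\emph{Cubes.} Let $R=\lceil\sigma^{-2}\rceil$, and pack $\lfloor n/R\rfloor^d$ disjoint
cubes $Q$ with $R^d$ nodes each into $V$. They cover at least $(1-\sigma)N$ nodes. An
edge of $Q$ is \emph{inner} if neither end lies on the border of $Q$. Each cube has
$b=d(R-3)(R-2)^{d-1}$ inner edges. Let $\xi_Q=1$ if $Q$ has a repulsive inner edge, and
$\xi_Q=0$ otherwise. Put $\xi=\sum_Q\xi_Q$.

The $\xi_Q$ are independent with mean $q=1-(1-p)^b$. Since $bp\le C\sigma$ and
$K/N=dp(1-1/n)$, we have $q/R^d=(1+O(\sigma))K/N$. It follows that
$\E\xi\ge(1-C\sigma)K$ and that
\begin{equation}\label{E_q}
q\sum_Q\av{|m|}_Q\ge K\av{|m|}-C\sigma K\qquad\text{for all }m\in\mcX .
\end{equation}
Also $\xi\le|B|$, so $\E\xi\le K$. Thus $|B|-\xi$ and $|\xi-\E\xi|$ are negligible.

\emph{A local inequality.} Let $D_Q(m)$ be the sum of $|m_{u'}-m_{v'}|$ over the edges
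$u'v'$ of $Q$. For every inner edge $uv$ of $Q$ and every $m\in\mcX$,
\begin{equation}\label{E_local}
m_um_v\ge\av{|m|}_Q-\tfrac13D_Q(m).
\end{equation}
This is clear if $m_um_v=1$ or if $m$ is constant on $Q$. If $m$ is not constant on
$Q$, it is not constant on some three-dimensional unit cube in $Q$. The graph of that
cube is $3$-edge-connected, so $D_Q(m)\ge3$. This settles the case $m_um_v=0$. If
$m_um_v=-1$, consider the edge $uv$ and the $2d-2\ge4$ paths of length three from $u$
to $v$. They are edge-disjoint and lie in $Q$, and each contributes at least $2$. So
$D_Q(m)\ge10$, which proves \eqref{E_local}.

In each cube with $\xi_Q=1$, apply \eqref{E_local} to one repulsive inner edge. For all
other repulsive edges use $m_um_v\ge-1$. Then \eqref{E_id} gives
\begin{equation}\label{E_first}
\Phi(m)\ge H(m;g)-\frac23\sum_Q\xi_QD_Q(m)+2\sum_Q\xi_Q\av{|m|}_Q-s\av m-2(|B|-\xi).
\end{equation}

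\emph{Splitting the energy.} Let $w=1/9$ on the edges of the cubes with $\xi_Q=1$, and
$w=1$ elsewhere. Let $z=8\sum_Q(\xi_Q-q)e_Q$. The definition of $w$ and
\eqref{E_split} give the two identities
\begin{align*}
\tfrac34H(m;g)-\tfrac23\sum_Q\xi_QD_Q(m)&=\tfrac34H_w(m;g),\\
\tfrac14H(m;g)+2\sum_Q(\xi_Q-q)\av{|m|}_Q
&=\tfrac18H(m^+;g+z)+\tfrac18H(m^-;g-z)+2(\xi-\E\xi).
\end{align*}
For $a\in\mathbb R^V$ define
\[
Y_1(a)=M(a)-M_w(a),\qquad Y_2(a)=M(a)-\tfrac12M(a+z)-\tfrac12M(a-z).
\]
Both are non-negative, since $w\le1$ and $M$ is concave. Insert the identities into
\eqref{E_first}, bound each energy below by its minimum, and use \eqref{E_q}. This
proves the inequality of the lemma with
\[
X_1=Y_1(g)+Y_2(g)+2(|B|-\xi)+2|\xi-\E\xi|+C\sigma K .
\]

\emph{The two losses.} It remains to show that $Y_1(g)$ and $Y_2(g)$ are negligible. We
first evaluate them at $h$. If $x$ minimises $H_w(\cdot\,;h)$, then
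$Y_1(h)\le H(x;h)-H_w(x;h)\le\sum_Q\xi_QD_Q(x)$. Lemma~\ref{L_order}, applied
conditionally on $B$, gives
\[
\E Y_1(h)\le2dR^d\varepsilon\,\E\xi\le\sigma^2K .
\]
For $Y_2$, add the summands of $\pm z$ one at a time. Conditionally on the earlier
summands, which only change the means of $h$, Lemma~\ref{L_smooth} applies with
$\zeta=\pm8(\xi_Q-q)$. Hence
\[
\E Y_2(h)\le\sum_Q\frac{64q}{2\sigma R^{d/2}}\le32\sigma^{d-1}K\le32\sigma^2K .
\]
Finally, $|Y_i(g)-Y_i(h)|\le2\|g-h\|_1=2|s|$. The event $|s|\le\sigma\omega$ has
probability at least $\sigma/2$ and is independent of $(g,B)$. Conditioning on it and
using $Y_i\ge0$, we obtain
\[
\E Y_i(g)\le\frac2\sigma\,\E Y_i(h)+2\sigma\omega\le C\sigma(K+\omega).\qedhere
\]
\end{proof}

\subsection*{Step 3: a matching upper bound}

\begin{lemma}\label{L_upper}
There is a negligible $X_2$ such that $\Phi(m^*)\le M(g)+\min\{0,2K-|s|\}+X_2$.
\end{lemma}

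\begin{proof}
We first construct two almost opposite assignments that nearly minimise
$H(\cdot\,;g)$. For $t\ne0$, let $x^t\in\{-1,1\}^V$ be the almost surely unique
minimiser of $H(\cdot\,;g+te_V)$. Put
\[
f(t)=M(g+te_V),\qquad \nu(t)=\E\bigl(1-\av{x^t}^2\bigr).
\]
We have $h=g+se_V$ with $s$ independent of $g$, and
$1-\av x^2=N^{-2}\sum_{u,v}(1-x_ux_v)$. So Lemma~\ref{L_order} gives
$\E\nu(s)\le2\varepsilon$. Since $\Prob(\sigma\omega\le s\le2\sigma\omega)\ge\sigma/4$,
we can fix a deterministic $t\in[\sigma\omega,2\sigma\omega]$ with
$\nu(t)\le8\varepsilon/\sigma$.

As a function of $h$, the value $f(t)$ is Lipschitz, and almost everywhere its gradient
is $-(x^t-\av{x^t}\one)$. The squared norm of this vector is $N(1-\av{x^t}^2)$. The
Gaussian Poincar\'e inequality gives $\operatorname{Var}f(t)\le\omega^2\nu(t)$. As $M$
is even and $g$ is symmetric, $f(-t)$ has the same law as $f(t)$. Therefore
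\[
\E\bigl(f(t)-f(-t)\bigr)^2\le4\omega^2\nu(t).
\]
Using $x^t$ as a candidate for $f(-t)$ gives $f(-t)\le f(t)+2t\av{x^t}$. So
$\av{x^t}<-1/2$ implies $f(t)-f(-t)>t$, which has probability at most
$4\nu(t)/\sigma^2$. If $\av{x^t}\ge-1/2$, then $1-\av{x^t}\le2(1-\av{x^t}^2)$.
Together,
\[
\E\bigl(1-\av{x^t}\bigr)\le2\nu(t)+8\nu(t)/\sigma^2\le80\varepsilon/\sigma^3\le\sigma .
\]
By symmetry, $\E(1+\av{x^{-t}})\le\sigma$. Moreover,
$H(x^{\pm t};g)\le f(\pm t)+t\le M(g)+2t$.

Let $y^1=x^t$, $y^{-1}=x^{-t}$ and $y^0=(x^t+x^{-t})/2$. These points lie in $\mcX$ and
are independent of $(s,B)$. By the above and by convexity, each $k\in\{-1,0,1\}$
satisfies
\[
H(y^k;g)\le M(g)+4\sigma\omega,\qquad \E\av{|y^k-k\one|}\le\sigma .
\]
Now \eqref{E_id} gives $\Phi(y^k)\le M(g)+2Kk^2-sk+X^{(k)}$, where
\[
X^{(k)}=4\sigma\omega+2\bigl||B|-K\bigr|+|s|\,\av{|y^k-k\one|}
+2\sum_{uv\in B}\bigl(|y^k_u-k|+|y^k_v-k|\bigr).
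\]
By independence, the last two terms have expectations at most $\sigma\omega$ and
$4dp\sigma N\le C\sigma K$. So $X_2=\sum_kX^{(k)}$ is negligible. The lemma follows
because $\min_k(2Kk^2-sk)=\min\{0,2K-|s|\}$.
\end{proof}

\subsection*{Step 4: conclusion}

Let $\Gamma=2K-|s|$. Since $s\av{m^*}\le|s|\av{|m^*|}$, Lemmas~\ref{L_lower}
and~\ref{L_upper} give
\[
|\Gamma|\cdot\bigl|\varphi-\one\{\Gamma>0\}\bigr|
=\Gamma(1-\varphi)-\min\{0,\Gamma\}\le X_1+X_2 .
\]
Put $\eta=\sqrt\sigma\,(K+\omega)$. Then
\[
\E\bigl|\varphi-\one\{\Gamma>0\}\bigr|
\le\Prob(|\Gamma|\le\eta)+\frac{\E(X_1+X_2)}{\eta}
\le\Prob(|\Gamma|\le\eta)+C\sqrt\sigma .
\]
The density of $|s|$ at $r>0$ is at most $\min\{1/\omega,1/r\}$. If $K\le\omega$, the
event $|\Gamma|\le\eta$ confines $|s|$ to an interval of length at most
$4\sqrt\sigma\,\omega$. If $K>\omega$, it confines $|s|$ to an interval of length at
most $4\sqrt\sigma\,K$ inside $[K,\infty)$. In both cases its probability is at most
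$4\sqrt\sigma$. This proves the theorem. \qed

\section{Proof of Theorem \ref{T_3}}

Part (a) is the case $d=2$ of Lemma~\ref{L_dense}. For the other parts, fix $L\ge1$ and
let $V^\circ$ be the set of nodes $v$ for which the box $v+[-L-1,L+1]^2$ lies in the
grid. Call $v\in V^\circ$ \emph{unsafe} if this box contains a repulsive edge, or if
the two minimisers in the definition of $\rho_L$, taken on $\Lambda=v+[-L,L]^2$, differ
at $v$. Then
\begin{equation}\label{E_unsafe}
\Prob(v\text{ is unsafe})\le\rho_L(\sigma)+50L^2p .
\end{equation}

We claim that almost surely every $v\in\mcF\cap V^\circ$ is unsafe. Suppose that its
box has no repulsive edge, and write $m=m^*$. The terms of $\Phi$ that involve
$\Lambda$ are attractive. The assignment $m^+$ minimises their sum, given its own
values outside $\Lambda$. Indeed, if an assignment $x$ did better, then
\eqref{E_split} and convexity would show that $(x+m^-)/2$ improves on $m$. The same
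holds for $m^-$. Minimisers of an attractive model are almost surely unique and are
monotone in the outside values. Since $m^\pm_v=\pm1$, the minimisers with outside
values $+1$ and $-1$ differ at $v$. This proves the claim.

For (b), Fact~\ref{F_3} gives $L\le\exp(C'_{\delta/3}\sigma^{-4/3})$ with
$\rho_L(\sigma)\le\delta/3$. If $C_\delta$ is large enough, then $50L^2p\le\delta/3$.
For large $n$ we also have $|V\setminus V^\circ|\le\delta N/3$. Now \eqref{E_unsafe}
gives $\E\varphi\le\delta$.

For (c), tile the plane by squares of $L\times L$ nodes, and call a tile \emph{bad} if
it contains an unsafe node. By the exponential decay in Fact~\ref{F_3}, we can choose
$L$ and then $p_0$ so that $L^2(\rho_L(\sigma)+50L^2p_0)\le8^{-25}$. This bounds the
probability that a tile is bad. Distinct tiles whose indices agree modulo $5$ in both
coordinates depend on disjoint sets of variables. Any $k$ tiles contain at least $k/25$
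from one such class. So the probability that there is a path of $k$ distinct bad tiles
is at most $N4^k8^{-k}$. This is at most $1/N$ for $k=\lceil2\log_2N\rceil$.

If there is no such path, every connected subset of $\mcF\cap V^\circ$ has diameter
less than $kL$. A component of $\mcF$ therefore has diameter less than $kL$ or lies
within distance $kL+L+2$ of the border. In either case it lies in a square or a frame
of width $O_\sigma(\log N)$. Sweeping across the square or around the frame gives a
tree decomposition of width $O_\sigma(\log N)$. By persistency we may fix the labels on
$\mcI$. The components of $\mcF$ then decouple, and dynamic programming solves them
with $N^{O_\sigma(1)}$ operations. \qed

\section{On grids with many repulsive edges}\label{s_dense}

\begin{lemma}\label{L_dense}
There are absolute constants $c,C,\sigma_0>0$ with the following property. If $d\ge2$,
$0<\sigma\le\sigma_0$, $\exp(-c\sigma^{-4/3})\le p\le1/2$ and $n\ge n_0(\sigma)$, then
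$\E(1-\varphi)\le C\sigma^{1/3}$.
\end{lemma}

\begin{proof}
Keep only the set $\mcE'$ of edges parallel to the first two axes. It splits the grid
into planes, and $|\mcE'|\le2N$. Let
\[
T(m)=\sum_{uv\in\mcE'}|m_u-J_{uv}m_v|,\qquad T_0(m)=\sum_{uv\in\mcE'}|m_u-m_v| .
\]
Since $\Phi(m^*)\le\Phi(0)=0$, we have
\begin{equation}\label{E_T}
T(m^*)\le h\cdot m^* .
\end{equation}
In particular, $\E T(m^*)\le\sigma N$. We need a better bound for small $p$.

\emph{The gain from the unary potentials.} Let
$L=\lfloor\exp((12C_1\sigma)^{-4/3})\rfloor$, and pack squares of $L\times L$ nodes
into each plane. Apply Fact~\ref{F_2} with $t=1/(12\sigma)$. With probability at least
$1-2\exp(-1/(288\sigma^2))$, a given square satisfies
$|\sum_{v\in A}h_v|\le|\partial A|/6$ for all its subsets $A$, where boundaries are
taken in $\Z^2$. In such a square, apply this to the sets where $m\in\mcX$ equals $1$
and $-1$. Their boundaries have total size at most $4L$ plus the contribution of the
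edges of the square to $T_0(m)$. Summing over the squares gives
\begin{equation}\label{E_gain}
h\cdot m\le\tfrac16T_0(m)+Y\qquad\text{for all }m\in\mcX .
\end{equation}
Here $Y$ is $N/L$ plus the sum of $|h_v|$ over the uncovered nodes and the exceptional
squares. By the Cauchy--Schwarz inequality, for small $\sigma$ and $n\ge L^2$,
\[
\E Y\le N\Bigl(\frac1L+\frac{2\sigma L}{n}+\sqrt2\,\sigma e^{-1/(576\sigma^2)}\Bigr)
\le\frac{3N}{L}.
\]

\emph{Comparing $T_0$ with $T$.} Assign to each edge of $\mcE'$ a fixed unit square of
its plane that contains it. Let $\beta$ be the number of repulsive edges whose unit
square contains another repulsive edge. Then $\E\beta\le6p^2N$. For any other repulsive
edge $uv$, the difference $|m_u-m_v|$ is at most the sum of the terms of $T(m)$ on the
three attractive edges of its square. An attractive edge is used at most twice in this
way. Hence $T_0(m)\le3T(m)+2\beta$. With \eqref{E_T} and \eqref{E_gain}, this gives
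$T(m^*)\le\frac23\beta+2Y$.

Choose $c=\frac13(12C_1)^{-4/3}$. Then $1/L\le p^2$ for small $\sigma$, so
$\E T(m^*)\le10p^2N$. Taking the geometric mean with the bound $\sigma N$, we obtain
\begin{equation}\label{E_ET}
\E T(m^*)\le4\sqrt\sigma\,pN .
\end{equation}

\emph{Integral nodes are expensive.} Let $k=\lceil(\log(1/\sigma)/p)^{1/2}\rceil$, and
pack tiles of $2k\times2k$ nodes into each plane. Call a unit square \emph{frustrated}
if it has an odd number of repulsive edges. This has probability
$(1-(1-2p)^4)/2\ge p$. A tile contains $k^2$ disjoint unit squares, so it has no
frustrated square with probability at most $e^{-pk^2}\le\sigma$.

Suppose that a tile has a frustrated square and contributes nothing to $T(m^*)$. Then
$m^*_u=J_{uv}m^*_v$ on all its edges. Going around the frustrated square forces $m^*=0$
there, and hence on the whole tile. So every tile that has a frustrated square and
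meets $\mcI$ contributes at least $1$ to $T(m^*)$. Counting the uncovered nodes as well
and using \eqref{E_ET}, we get
\[
\frac{\E|\mcI|}{N}\le\sigma+4k^2\,\frac{\E T(m^*)}{N}+\frac{4k}{n}
\le\sigma+64\sqrt\sigma\log\frac1\sigma+\frac{4k}{n}.
\]
The lower bound on $p$ bounds $k$ in terms of $\sigma$ alone. So the right side is at
most $C\sigma^{1/3}$ for $n\ge n_0(\sigma)$.
\end{proof}

\end{document}
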